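# The exact cost of missed indices in tail-minimization near the spark level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-$\ell_1$ minimization needs only $t$ measurements when a support estimate $T$ of size $t$ contains the support of the signal. This article determines the cost of missing $s$ indices, when the measurements are noiseless and one $m\times n$ Gaussian matrix must serve every estimate $T$. The decoder may redesign its tail set using the matrix and $T$, but not the measurements. For $t\to\infty$, $n\ge4t$ and $s\log(en/t)=o(t)$, the threshold is
$$m=t+(1+o(1))\sqrt{2s\log_2\tbinom nt}.$$
Below it, we exhibit an estimate $T$ and a null vector that decays geometrically outside $T$ and defeats every tail set. Above it, every estimate can be repaired by enlarging it. If arbitrary nonnegative weights are allowed and $s\ge2$, an excess $m-t$ of order $\sqrt{st\log(en/t)/\log(t/s)}$ is still necessary. This order is attained when also $s\log^2(en/t)\le t$. The upper bounds make no claim about running time.

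## 1. Introduction

Consider the recovery of a sparse vector $x\in\mathbb R^n$ from $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Suppose that a set $T\subset[n]$ with $|T|=t$ is known to contain all but $s$ indices of the support of $x$. Tail-$\ell_1$ minimization [4, 7], also called modified-CS [14] or truncated basis pursuit [15], solves
$$\min_z\ \|z_{T^c}\|_1\quad\text{s.t.}\quad Az=y.\tag{1.1}$$
It is the case $w=\mathbf 1_{T^c}$ of the weighted program
$$\min_z\ \sum_j w_j|z_j|\quad\text{s.t.}\quad Az=y,\qquad w\in[0,\infty)^n.\tag{1.2}$$

Huang and Li [4] analyzed (1.1) under the restricted isometry property (RIP). Their Theorem 2.6 allows the RIP constant to approach $1$. It gives exact recovery near the spark level when $s=0$. Their Theorem 2.3 allows missed indices, under a stronger RIP condition. Both results hold for all sets $T$ of a given size at once. This uniformity matters because $T$ is usually computed from earlier measurements with the same matrix.

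For the $\ell_0$ version of (1.1), $m=t+2s$ generic measurements suffice for all $T$ [14]. For one fixed $T$ and a Gaussian matrix, (1.1) needs $t+O(s\log(en/s))$ measurements, by the projection argument of [1]. For all $T$ at once, Mansour and Saab [10, Corollary 17] obtained a sufficient number of order $t\log(en/t)$. To our knowledge, the best earlier lower bound on $m-t$ in the near-spark regime has order $s\log(n/s)$. It comes from ordinary basis pursuit [3, Theorem 10.11] and does not grow with $t$. Two questions remain.

1. How close to $m=t$ can the uniform guarantees of [4] be brought once indices are missed, even if $T$ in (1.1) is replaced by the best possible set?
2. How much more can be gained from arbitrary weights?

We answer both for Gaussian matrices. Put $\ell=\log(en/t)$, and assume throughout that
$$t\to\infty,\qquad n\ge4t,\qquad s\ge1,\qquad s\ell=o(t).\tag{1.3}$$
Define
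$$r_*=\sqrt{2s\log_2\tbinom nt},\qquad r_{**}=\sqrt{\frac{st\ell}{\log(t/s)}}.$$
Tail sets and weights may depend on $A$ and $T$, but not on $y$. The main contributions are the following. Each holds with probability tending to one.

- If $m\le t+(1-\varepsilon)r_*$, there is an estimate $T$ for which no tail set recovers all signals with $s$ missed indices (Theorem 2.4).
- If $m\ge t+(1+\varepsilon)r_*$, every estimate has a superset that recovers all such signals (Theorem 3.5). Hence $r_*$ is the exact threshold for $m-t$.
- If $s\ge2$ and $m\le t+cr_{**}$, there is an estimate for which no weights succeed (Theorem 2.6). If also $s\ell^2\le t$, then $m\ge t+Cr_{**}$ suffices (Theorem 3.2). In that range, real weights reduce the excess by a factor of exact order $\sqrt{\log(t/s)}$.

For example, when $n=4t$, one missed index costs tail-minimization about $2.55\sqrt t$ extra measurements, while it costs $\ell_0$ minimization two.

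Several ideas come from earlier work. Kelner, Koehler, Meka and Rohatgi [5, 6] repair the Lasso for correlated designs by leaving some coordinates unpenalized or by rescaling them. Our second moment argument is of the kind used for spiked matrix models [12]. We use a reweighting lemma of Cohen et al. [2], and the potential in Lemma 3.3 is a truncated form of Lewis's change of density [9]. The least singular value among all square or nearly square submatrices of a random matrix is studied in [13, 16]. A small singular value is not enough for our lower bounds, since a near-dependency inside $T$ is harmless for noiseless recovery.

Section 2 proves the lower bounds, and Section 3 shows that they are attained. Section 4 discusses what remains open.

**Notation.** The matrix $A$ has independent $N(0,1)$ entries, so any $m$ of its columns are independent almost surely. We write $r=m-t$ and $H=\log\binom nt$. Under (1.3),
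$$t\ell/2\le H\le t\ell,\qquad s\ell=o(r_*),\qquad r_*=o(t).$$
For $|T|<m$, let $Q_T$ be a matrix, determined by $A_T$, whose rows form an orthonormal basis of $(\operatorname{range}A_T)^\perp$. Then $Q_TA_{T^c}$ is standard Gaussian, and each of its null vectors extends to a null vector of $A$. The letters $c,C$ denote positive absolute constants, and $\chi_k$ is the length of a standard Gaussian vector in $\mathbb R^k$.

We use two standard facts about a $k\times l$ standard Gaussian matrix $G$ with $k\ge l$. First, $\det(G^\top G)$ is a product of independent variables $\chi_k^2,\dots,\chi_{k-l+1}^2$ [11]. Second, each of the bounds $\sigma_{\max}\le\sqrt k+\sqrt l+\tau$ and $\sigma_{\min}\ge\sqrt k-\sqrt l-\tau$ fails with probability at most $e^{-\tau^2/2}$ [3].

## 2. Lower bounds on the number of measurements

**Definition 2.1.** A weight $w$ is *exact for $T$* if every $x$ with $|\operatorname{supp}(x)\setminus T|\le s$ is the unique solution of (1.2) with $y=Ax$. A set $T'$ is exact for $T$ if the weight $\mathbf 1_{[n]\setminus T'}$ is.

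The next lemma is the usual null space characterization; compare [10, 15].

**Lemma 2.2.** *The weight $w$ is exact for $T$ if and only if, for all $h\in\ker A\setminus\{0\}$ and all $|S|\le s$,*
$$\sum_{j\in T\cup S}w_j|h_j|<\sum_{j\notin T\cup S}w_j|h_j|.\tag{2.1}$$

*Proof.* If (2.1) holds and $x$ is supported in $T\cup S$, the triangle inequality shows that $x+h$ has a larger objective than $x$. For the converse, compare $x=h_{T\cup S}$ with $x-h$. ∎

Adding rows to $A$ preserves exactness. It therefore suffices to prove each theorem below for the extreme value of $m$.

Both lower bounds come from finding a set $T$ for which prescribed vectors are almost in the kernel of $Q_TA$. Fix $t_0\le t$ with $t_0<m$, and put $\rho=m-t_0$. Fix $\Lambda\subset[n]$ with $n_0:=n-|\Lambda|\ge t_0$. Let $P$ be a random $n\times q$ matrix, independent of $A$, whose columns are orthonormal and supported in $\Lambda$. For $0<\zeta\le1$ and a $t_0$-subset $T$ of $\Lambda^c$, set
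$$\psi_{T,P}=(1+\zeta^{-2})^{\rho q/2}\exp\Big(-\frac{\|Q_TAP\|_F^2}{2\zeta^2}\Big).$$
This has mean one over $A$. Under the *tilted law* with density $\psi_{T,P}$, the rows of $Q_TA_\Lambda$ are independent with distribution $N\big(0,\,I-PP^\top/(1+\zeta^2)\big)$.

**Lemma 2.3.** *Let $0<\delta<1/2$ and $\rho+q\le\delta t_0/2$. Let $\mathcal E_{T,P}$ be events of tilted probability at least $p$. Suppose that $Z_T:=\mathbb E_P[\psi_{T,P}\mathbf 1_{\mathcal E_{T,P}}]\le e^K$ for all $T$. Put $\nu=\|P^\top\tilde P\|_F^2$, where $\tilde P$ is an independent copy of $P$. Then some $\mathcal E_{T,P}$ occurs with probability at least*
$$p^2\Big/\left[\mathbb E\exp\Big(\frac{2\rho^2\nu}{\delta t_0}\Big)+\binom{n_0}{t_0}^{-1}e^{K+3\delta\log(e/\delta)\,t\ell}\right].\tag{2.2}$$

*Proof.* Let $Z$ be the average of $Z_T$ over $T$. Then $\mathbb P(Z>0)\ge p^2/\mathbb EZ^2$. We bound $\mathbb EZ_TZ_{\tilde T}$ according to $j=|T\setminus\tilde T|$.

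*Pairs with $j<\delta t_0$.* Here $\mathbb EZ_TZ_{\tilde T}\le e^K$. For each $T$, the number of such $\tilde T$ is at most
$$(e/\delta)^{\delta t_0}\big(en/(\delta t_0)\big)^{\delta t_0}\le e^{3\delta\log(e/\delta)t\ell}.$$
This gives the second term of (2.2).

*Pairs with $j\ge\delta t_0$.* Fix $P,\tilde P$ and condition on $A_{\Lambda^c}$. Let $a_k$ be the singular values of $Q_TQ_{\tilde T}^\top$, and let $b_i$ be those of $P^\top\tilde P$. The standard Gaussian matrices $Q_TAP$ and $Q_{\tilde T}A\tilde P$ have canonical correlations $a_kb_i$. Gaussian integration and the inequality $1-b^2x\ge(1-x)^{b^2}$ give
$$\mathbb E[\psi_{T,P}\psi_{\tilde T,\tilde P}\mid A_{\Lambda^c}]=\prod_{k,i}\Big(1-\frac{a_k^2b_i^2}{(1+\zeta^2)^2}\Big)^{-1/2}\le D^{-\nu/2},\qquad D:=\prod_k(1-a_k^2).$$

Given $A_{T\cap\tilde T}$, the row spaces of $Q_T$ and $Q_{\tilde T}$ are independent uniform $\rho$-dimensional subspaces of a space of dimension $\rho+j$. Realize one as a coordinate subspace and the other as the range of a $(\rho+j)\times\rho$ Gaussian matrix $G$. If $G_2$ consists of the other $j$ rows of $G$, then $\det(G_2^\top G_2)=D\det(G^\top G)$, and $D$ is independent of $G^\top G$. Writing $M(k)=\mathbb E\chi_k^{-\nu}$, we obtain
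$$\mathbb ED^{-\nu/2}=\prod_{k=j-\rho+1}^{j}\frac{M(k)}{M(k+\rho)}.$$
The function $M$ is nonincreasing, and $M(k)/M(k+2)=k/(k-\nu)$. Since $\nu\le q$, we also have $k-\nu\ge\delta t_0/2$. Each factor is therefore at most $\exp(2\nu\rho/(\delta t_0))$. This gives the first term of (2.2). ∎

### 2.1. The lower bound for tail-$\ell_1$ minimization

**Theorem 2.4.** *Assume (1.3), fix $0<\varepsilon<1$, and let $m\le t+(1-\varepsilon)r_*$. With probability tending to one, there is a set $T$ with $|T|=t$ for which no set $T'\subset[n]$ is exact.*

**Remark 2.5.** Taking $T'=T$ shows that, in this range, Gaussian matrices violate every condition that guarantees exact recovery by (1.1) for all estimates of size $t$ with $s$ missed indices. This covers the hypothesis of [4, Theorem 2.3], with $k=s$ and $k_T=t$, and every possible sharpening of it.

*Proof of Theorem 2.4.* Take $r=\lfloor(1-\varepsilon)r_*\rfloor$. Choose $0<\delta<1/4$ so small that
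$$(1-\varepsilon)^2\log_2(2+4\delta)+6\delta\log(e/\delta)<1,\tag{2.3}$$
and put $\theta=(2+4\delta)^{-1/s}$.

We claim that, with probability tending to one, there are a $t$-set $T$ and a vector $h\in\ker A$ with the following property. Outside $T$, the vector $h$ has exactly $r+1$ nonzero entries $h_{j_0},\dots,h_{j_r}$, and
$$(1-\delta)\theta^i\le|h_{j_i}|\le(1+2\delta)\theta^i,\qquad 0\le i\le r.\tag{2.4}$$

Assume the claim and let $T'$ be arbitrary. List in order the indices $j_i$ outside $T'$. Let $S$ consist of the first $s$ of them, or all of them if there are fewer, and put $\Sigma=\sum_{j_i\in S}\theta^i$. Moving $s$ places along the list multiplies $\theta^i$ by at most $\theta^s$. So the right side of (2.1) is at most
$$(1+2\delta)\frac{\theta^s}{1-\theta^s}\,\Sigma=\frac{1+2\delta}{1+4\delta}\,\Sigma\le(1-\delta)\Sigma.$$
The left side is at least $(1-\delta)\Sigma$. Hence $T'$ is not exact.

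It remains to prove the claim. Put $u=\lceil\sqrt{rs\ell}\,\rceil$, so that $s\ell=o(u)$ and $u=o(r)$. We apply Lemma 2.3 with $t_0=t-u$, $\rho=r+u$ and $q=1$. Let $\Lambda$ be a fixed set of $\rho+1$ coordinates, labelled $0,\dots,\rho$.

Set $p_j=1$ for $j<u$ and $p_j=\theta^{j-u}$ for $j\ge u$. Let $g_0=1$. For $j\ge1$, let the $g_j$ be independent and uniform on $\{p_j\le|g_j|\le(1+\delta)p_j\}$. Then $u\le\|g\|_2^2\le5u$. Take $P=g/\|g\|_2$. The first $u$ coordinates will be moved into $T$ at the end; their purpose is to make $P$ and $\tilde P$ nearly orthogonal.

**The overlap.** Given the magnitudes, $|\langle P,\tilde P\rangle|$ is distributed as the modulus of a Rademacher sum of variance at most $2/u$. With $\lambda=2\rho^2/(\delta t_0)=O(s\ell)=o(u)$, we get
$$\mathbb Ee^{\lambda\nu}\le(1-4\lambda/u)^{-1/2}\to1.$$

**The events.** For a $t_0$-subset $T_0$ of $\Lambda^c$, write $B=Q_{T_0}A_\Lambda$. Let $B'$ be the square matrix obtained by deleting column $0$. Define $\mathcal E_{T_0,P}$ by
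$$\|BP\|_2\le2\zeta\sqrt\rho,\qquad|\det B'|\ge\Delta:=\frac{(c\rho)^{\rho/2}}{\sqrt{5u}},\qquad\sigma_{\min}(B')\ge\tau.$$
Under the tilted law, $\|BP\|_2$ is dominated by $\zeta\chi_\rho$. Also $B'=GR$, where $G$ is standard Gaussian and the singular values of $R$ equal $1$, except for one that is at least $1/\sqrt{5u}$. Moreover $\mathbb E|\det G|^{-1/2}\le(C/\rho)^{\rho/4}$. For a small absolute $c$ and a small enough $\tau=\tau(\rho,u)$, the tilted probability therefore tends to one, uniformly in $\zeta$ and $P$. Now choose $\zeta$ so small that $2\zeta\sqrt{5u\rho}/\tau\le\delta\theta^r$.

**The bound on $Z_{T_0}$.** The vector $(g_1,\dots,g_\rho)$ has density at most $(2\delta)^{-\rho}\theta^{-r(r+1)/2}$. Integrating the Gaussian factor over all of $\mathbb R^\rho$ gives
$$Z_{T_0}\le\frac{(1+\zeta^{-2})^{\rho/2}(10\pi u\zeta^2)^{\rho/2}}{\Delta\,(2\delta)^\rho\,\theta^{r(r+1)/2}}.$$
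Since $u\le\rho$, we may take
$$K=\frac{r^2}{2s}\log(2+4\delta)+O_\delta(r)\le(1-\varepsilon)^2\log_2(2+4\delta)\,H+o(H).$$

Finally, $\log\binom{n_0}{t_0}=H-O(r\ell)=H-o(H)$. By (2.3) and $t\ell\le2H$, the bound (2.2) tends to one.

On $\mathcal E_{T_0,P}$, subtract $(B')^{-1}Bg$ from the coordinates $1,\dots,\rho$ of $g$. This gives a null vector of $B$ within distance $\delta\theta^r$ of $g$. Extend it on $T_0$ to a null vector $h$ of $A$, and let $T=T_0\cup\{0,\dots,u-1\}$. Then (2.4) holds. ∎

### 2.2. The lower bound for arbitrary weights

Weights can flatten a single geometric null vector. To defeat them, we use many null vectors that share one set $T$.

**Theorem 2.6.** *There is an absolute constant $c>0$ with the following property. Assume (1.3), $s\ge2$ and $m\le t+cr_{**}$. With probability tending to one, there is a set $T$ with $|T|=t$ for which no weight $w\in[0,\infty)^n$ is exact.*

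**Remark 2.7.** The assumption $s\ge2$ is necessary. For $s=1$ and $m=t+2$, take $w_j=\|Q_Ta_j\|_2$, where $a_j$ is column $j$ of $A$. A nonzero null vector has at least three nonzero entries outside $T$, and no two of the vectors $Q_Ta_j$, $j\notin T$, are parallel. The strict triangle inequality then gives (2.1).

*Proof of Theorem 2.6.* Put $r=\lfloor cr_{**}\rfloor$, $k=\lfloor s/2\rfloor+1$ and $q=\lceil8r/k\rceil$. Since $s=o(r)$, we have $8r\le qk\le9r$ for large $t$.

We claim that, with probability tending to one, there are a $t$-set $T$, disjoint $k$-sets $U_1,\dots,U_q\subset T^c$, and vectors $h^1,\dots,h^q\in\ker A$ such that
$$h^i_{T^c}=p^i+e^i,\qquad\sum_i\|e^i\|_2^2\le\frac1{4q}.\tag{2.5}$$
Here $p^i$ has entries $\pm k^{-1/2}$ on $U_i$ and vanishes elsewhere, and $e^i$ is supported in $U=\bigcup_iU_i$.

Assume the claim, and suppose that $w$ is exact for $T$. Let
$$E=\Big\{j\in U:\sum_i|e^i_j|>k^{-1/2}\Big\}.$$
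By the Cauchy–Schwarz inequality and (2.5), $|E|\le k/4<s/2$. Hence $|U_i\cup E|\le s$. Applying (2.1) to $h^i$ with $S=U_i\cup E$ gives
$$k^{-1/2}\sum_{j\in U_i\setminus E}w_j<\sum_{j\in U\setminus E}w_j|e^i_j|.$$
Summing over $i$ contradicts the definition of $E$.

To prove the claim, apply Lemma 2.3 with $t_0=t$, $\rho=r$ and $\zeta=1/(8q)$. Take an absolute $\delta$ with $3\delta\log(e/\delta)\le1/8$. Let $\Lambda$ consist of $qk$ disjoint pools of $b=\lfloor n/(2qk)\rfloor$ coordinates each, and assign $k$ pools to each $i$. Form $p^i$ by choosing a uniform coordinate and a uniform sign in each of its pools. Put $P=[p^1,\dots,p^q]$.

**The events.** Let $P_\perp$ be an orthonormal basis of the orthogonal complement of $\operatorname{range}P$ in $\mathbb R^U$. It has $qk-q\ge4r$ columns. Put $X=Q_TAP$ and $Y=Q_TAP_\perp$. Define $\mathcal E_{T,P}$ by
$$\|X\|_F\le2\zeta\sqrt{qr},\qquad\sigma_{\min}(Y^\top)\ge\sqrt r/2.$$
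The tilt leaves $Y$ standard Gaussian, so the tilted probability tends to one. On this event the columns of $P-P_\perp Y^\dagger X$ lie in $\ker(Q_TA)$, and $\|Y^\dagger X\|_F^2\le16\zeta^2q=1/(4q)$. This gives (2.5).

**The second term of (2.2).** For large $t$, we have $9q\le t/s$. We may thus take $K=rq\log(9q)\le18c^2t\ell$. Also $\binom{n_0}{t}\ge(n/2t)^t\ge e^{t\ell/4}$. So this term tends to zero if $18c^2\le1/16$.

**The first term of (2.2).** Here $\nu=\sum_i\alpha_i^2$, where the $\alpha_i=\langle p^i,\tilde p^i\rangle$ are independent. Put $\lambda=2r^2/(\delta t)$ and $\mu=\lambda/k$. Then $\mu=o(\ell)$, and $\log b\ge\ell$ for large $t$. For real $x$,
$$\mathbb Ee^{x\alpha_i}=(1+a)^k\le1+ka(1+a)^k,\qquad a=\frac{\cosh(x/k)-1}{b}\le\frac{x^2e^{|x|/k}}{2k^2b}.$$
Moreover $1+a\le\exp(2x^2/(k^2\log b))$. This follows from the last bound when $|x|/k\le\frac12\log b$, and from $1+a\le e^{|x|/k}$ otherwise.

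Substitute $x=\sqrt{2\lambda}\,\gamma$ with $\gamma\sim N(0,1)$. We have $|x|/k\le4\mu+\gamma^2/8$, and $(1+a)^k\le e^{\gamma^2/8}$ for large $t$. Averaging over $\gamma$ yields
$$\mathbb Ee^{\lambda\alpha_i^2}\le1+\frac{\mu e^{4\mu}}b\,\mathbb E\big[\gamma^2e^{\gamma^2/4}\big]\le1+\frac{3\mu e^{4\mu}}b.$$
Since $q/b\le Cr^2/(kn)\le C\mu e^{-\ell}$, it follows that
$$\mathbb Ee^{\lambda\nu}\le\exp(C\mu^2e^{4\mu-\ell})\to1.$$
Lemma 2.3 now proves the claim. ∎

## 3. Attaining the lower bounds

### 3.1. Exceptional directions

For an adversarial $T$, the matrix $Q_TA_{T^c}$ can be badly conditioned on sparse vectors. The next lemma confines this behavior to a subspace of small dimension.

Given a vector $h$, a set $V$ and an integer $L$, let $h^{V,L}$ keep the entries of $h$ in $V$ and its $L$ largest entries outside $V$. Splitting the other entries into consecutive blocks by magnitude gives $L$-sparse vectors $h^{(k)}$ with
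$$h-h^{V,L}=\sum_kh^{(k)},\qquad\sum_k\|h^{(k)}\|_2\le\frac{\|h_{V^c}\|_1}{\sqrt L}.\tag{3.1}$$

**Lemma 3.1.** *Let $B$ be a $\rho\times N$ standard Gaussian matrix. Let $1\le d\le\rho/2$, $1\le L\le N$ and $\binom NL\le e^\rho$, and let $\eta>0$ be below a small absolute constant. Suppose that each subspace $W\subset\mathbb R^N$ of dimension less than $d$ is assigned a deterministic set $V(W)$ with $|V(W)|+L\le\rho/20$.*

*Then there is a deterministic family $\mathcal W$ of at most $\eta^{-d\rho/8}$ such subspaces with the following property. With probability at least $1-\eta^{d\rho/4}$, some $W\in\mathcal W$ satisfies, with $V=V(W)$,*
$$\operatorname{dist}(h^{V,L},W)\le4\eta^{-2}\,\frac{\|h_{V^c}\|_1}{\sqrt L}\qquad\text{for all }h\in\ker B.\tag{3.2}$$

*Proof.* Given $W$ and an $L$-set $I$, project $\mathbb R^{V(W)\cup I}$ onto $W^\perp$, and take an $\eta^2/4$-net of the unit sphere of the image. The union $\mathcal N(W)$ of these nets has at most $e^\rho(9/\eta^2)^{\rho/20}\le\eta^{-\rho/8}$ points.

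Start with $W=\{0\}$. While some $x\in\mathcal N(W)$ has
$$\operatorname{dist}(Bx,BW)\notin[\eta\sqrt\rho,\ \sqrt\rho/\eta],$$
add $x$ to $W$. Let $\mathcal W$ consist of all subspaces that can be formed by fewer than $d$ additions of net points.

For a fixed sequence of $d$ additions, these distances are independent variables $\chi_k$ with $\rho/2\le k\le\rho$. Each leaves the interval with probability at most $(3\eta)^{\rho/2}+e^{-\rho(1/\eta-1)^2/2}\le\eta^{3\rho/8}$. Thus the process makes $d$ additions with probability at most $\eta^{d\rho/4}$.

If it stops earlier, the net argument gives
$$\tfrac12\eta\sqrt\rho\,\operatorname{dist}(v,W)\le\operatorname{dist}(Bv,BW)\le2\eta^{-1}\sqrt\rho\,\operatorname{dist}(v,W)$$
for every $v$ with at most $L$ nonzero entries outside $V(W)$. Apply the left inequality to $h^{V,L}$ and the right one to the blocks in (3.1). Since $Bh=0$, this proves (3.2). ∎

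### 3.2. Weights of optimal order

We use the following result of Cohen et al. [2, Lemma 1]. For a subspace $W\subset\mathbb R^N$ and $\alpha>0$, there is $w\in[0,1]^N$, with at most $\dim W/\alpha$ entries different from $1$, such that $\|f\|_\infty^2\le\alpha\|f\|_2^2$ for all $f\in w\circ W$. Here $\circ$ is the entrywise product.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Assume (1.3), $s\ell^2\le t$ and $m\ge t+Cr_{**}$. With probability tending to one, every $T$ with $|T|=t$ has an exact weight $w\in[0,1]^n$.*

*Proof.* Put $\xi=t/s$ and $r=\lceil Cr_{**}\rceil$, and let
$$\eta=\xi^{-1/64},\qquad L=\lceil s\xi^{1/8}\rceil,\qquad d=\Big\lceil\frac{512\,t\ell}{r\log\xi}\Big\rceil.$$
Since $\ell\le\sqrt\xi$, we have $L\log(en/L)=o(r)$. For large $C$ we also have $8sd\le r/40$.

For each $W$, fix the weight given above with $\alpha=1/(8s)$, and let $V(W)=\{j:w_j\ne1\}$. Apply Lemma 3.1 to $Q_TA_{T^c}$. It fails with probability at most $e^{-2t\ell}$, so with probability tending to one it succeeds for all $T$.

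Fix $T$, take the resulting $W$ and $w$, and set $w=0$ on $T$. Let $h\in\ker A\setminus\{0\}$ and $g=w\circ h$. Then $g\ne0$, because $|T\cup V(W)|\le m$. By (3.1) and (3.2), we can write $g=f+e$ with $f\in w\circ W$ and
$$\|e\|_2\le\kappa\|g\|_1/\sqrt s,\qquad\kappa=5\eta^{-2}\sqrt{s/L}\to0.$$

Suppose that (2.1) fails, and let $S$ index the $s$ largest entries of $g$. Then $\|g\|_1\le2\sqrt s\|g_S\|_2$. Also $\|g_{S^c}\|_2^2\le\|g_S\|_1^2/s\le\|g_S\|_2^2$. Hence
$$\|g_S\|_2\le\sqrt{s\alpha}\,\|f\|_2+\|e\|_2\le\big(\tfrac12+4\kappa\big)\|g_S\|_2,$$
a contradiction for large $t$. ∎

### 3.3. A greedy enlargement with the exact constant

**Algorithm 1 (enlargement of the support estimate).**

1. Set $T'=T$.
2. While some $h\in\ker A\setminus\{0\}$ has at least half of $\|h_{[n]\setminus T'}\|_1$ on its $s$ largest entries outside $T'$, add those $s$ indices to $T'$.
3. Return $T'$.

If the algorithm stops, its output is exact for $T$ by Lemma 2.2. The next lemma shows that each step costs almost a factor $2$ in the small singular values of the added columns. Write $\pi_d(G)$ for the product of the $d$ smallest singular values of a tall matrix $G$. It is the least factor by which $G$ scales volume on a $d$-dimensional subspace.

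**Lemma 3.3.** *Let $0<a<1/6$. Let $S_1,\dots,S_J\subset[N]$ be disjoint $s$-sets with union $U$, and put $O_i=[N]\setminus(S_1\cup\dots\cup S_i)$. Let $W\subset\mathbb R^N$ have dimension at most $d\le|U|$. Let $\Phi$ be a matrix with at least $|U|$ rows that is injective on $W$ and has norm at most $1$ on $W+\mathbb R^U$. Suppose that for each $i$ there are $h\in\mathbb R^N$ and $f\in W$ with*
$$\|h_{S_i}\|_1=\sqrt s,\quad\|h_{O_i}\|_1\le\sqrt s,\quad\|h_{O_i}\|_\infty\le s^{-1/2},\quad\|f-h\|_2\le a^2,\quad\|\Phi f\|_2\le a^2.$$
*Then, with $\phi(a)=\log2-6a\log\frac e{6a}$,*
$$\pi_d(\Phi_U)\le(4/a)^de^{-J\phi(a)}.$$

*Proof.* For $\lambda\in[0,1]^N$ and $b\in[a,1/a]^N$, consider the positive definite form
$$\Omega_{\lambda,b}(f)=\|\Phi f\|_2^2+\sum_j\lambda_j^2f_j^2/b_j$$
on $W$. With determinants taken in an orthonormal basis of $W$, define
$$\Psi(\lambda)=\min_b\Big\{\frac12\log\det\Omega_{\lambda,b}+\frac1{2s}\sum_j(b_j-a)\Big\}.$$
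This function is nondecreasing in each $\lambda_j$. We claim that
$$\Psi(\mathbf 1_{O_{i-1}})-\Psi(\mathbf 1_{O_i})\ge\phi(a),\qquad 1\le i\le J.\tag{3.3}$$

Assume (3.3). Let $d'=\dim W$, and let $\mu_1\le\dots\le\mu_{d'}$ be the eigenvalues of the form $\|\Phi f\|_2^2+\|f_{U^c}\|_2^2$ on $W$. Taking $b\equiv a$ gives $\Psi(\mathbf 1)\le\frac{d'}2\log(2/a)$. On the other hand, $\Psi(\mathbf 1_{U^c})\ge\frac12\sum_k\log(a\mu_k)$. Therefore
$$\prod_k\sqrt{\mu_k}\le(2/a)^{d'}e^{-J\phi(a)}.$$
If $\mu_k\le1/2$, every $f$ in the span of the first $k$ eigenvectors satisfies $\|f_U\|_2^2\ge\|f\|_2^2/2$ and
$$\|\Phi f_U\|_2\le\|\Phi f\|_2+\|f_{U^c}\|_2\le2\sqrt{\mu_k}\,\|f_U\|_2.$$
So the $k$-th smallest singular value of $\Phi_U$ is at most $2\sqrt{\mu_k}$. This also holds when $\mu_k>1/2$, since all singular values are at most $1$. The lemma follows.

It remains to prove (3.3). Let $\lambda=\mathbf 1_{O_i}+x\mathbf 1_{S_i}$ with $0<x\le1$. Let $b$ be a minimizer, write $\Omega=\Omega_{\lambda,b}$, and put
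$$\nu_j=\max\{\lambda_j|f_j|:f\in W,\ \Omega(f)\le1\},\qquad\tau=\sum_{j\in S_i}\nu_j^2/b_j.$$
The function $\Psi$ is Lipschitz in $x$, being a minimum of smooth functions over a compact set. Wherever it is differentiable, $x\,d\Psi/dx=\tau$. The first-order conditions for $b$ are
$$b_j<1/a\ \Rightarrow\ b_j\ge\sqrt s\,\nu_j,\qquad b_j>a\ \Rightarrow\ b_j\le\sqrt s\,\nu_j.\tag{3.4}$$

Take the pair $h,f$ for step $i$, and put $F=\Omega(f)^{1/2}$. Then $\lambda_j|f_j|\le\nu_jF$. The second implication in (3.4) gives $\nu_j^2/b_j\ge\nu_j/\sqrt s-a/(4s)$ when $b_j>a$, and the arithmetic-geometric mean inequality gives the same when $b_j=a$. Summing over $S_i$ yields
$$\tau\ge\frac{x(1-a)}F-\frac a4.\tag{3.5}$$

Next we bound $F^2=\Omega(f)$. The term $\|\Phi f\|_2^2$ is at most $aF$, and the coordinates in $S_i$ contribute at most $\tau F^2$. On $O_i$, write $f_j^2=f_j(f_j-h_j)+f_jh_j$. There are three contributions:

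- The terms $f_j(f_j-h_j)/b_j$ sum to at most $Fa^2/\sqrt a\le aF$, by the Cauchy–Schwarz inequality.
- Where $b_j<1/a$, (3.4) gives $|f_j|/b_j\le F/\sqrt s$. These terms $f_jh_j/b_j$ sum to at most $F$.
- Where $b_j=1/a$, the terms $f_jh_j/b_j$ sum to at most $a\|f_{O_i}\|_2\|h_{O_i}\|_2\le2a$, because $\|h_{O_i}\|_2\le1$.

Thus $F^2(1-\tau)\le(1+2a)F+2a$. It follows that $1/F\ge(1-\tau)/(1+4a)$, which is trivial when $F\le1$. Substituting in (3.5) gives $\tau\ge(x-6a)/(1+x)$ for $x\ge6a$. By monotonicity of $\Psi$, the left side of (3.3) is at least
$$\int_{6a}^1\frac{x-6a}{x(1+x)}\,dx\ge\log\frac2{1+6a}-6a\log\frac1{6a}\ge\phi(a).\qquad∎$$

**Lemma 3.4.** *Let $G$ be a $\rho\times u$ standard Gaussian matrix with $d\le u\le\rho/2$, and put $\beta=\rho-u$. Then $\mathbb E\,\pi_d(G)^{-\beta}\le(C/\sqrt\rho)^{\beta d}$.*

*Proof.* Let $\Gamma$ be an independent $u\times d$ standard Gaussian matrix, and let $\Delta=\det(\Gamma^\top(G^\top G)^{-1}\Gamma)$. By the inverse Wishart identity [11, Theorem 3.2.11], $\Delta$ has the law of $\det(\Gamma^\top\Gamma)/\prod_{i=1}^d\chi^2_{\beta+i}$, with independent factors.

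Keeping only the $d$ largest eigenvalues of $(G^\top G)^{-1}$ gives $\Delta\ge\pi_d(G)^{-2}\det(\Gamma_1)^2$. Here $\Gamma_1$ is a $d\times d$ standard Gaussian matrix independent of $G$. Comparing moments of order $\beta/2$,
$$\mathbb E\,\pi_d(G)^{-\beta}\le\left(\frac{\mathbb E\chi_u^\beta\ \mathbb E\chi_{\beta+1}^{-\beta}}{\mathbb E\chi_1^\beta}\right)^d.$$
Now use $\mathbb E\chi_u^\beta\le(C\rho)^{\beta/2}$, $\mathbb E\chi_1^\beta\ge(c\beta)^{\beta/2}$ and $\mathbb E\chi_{\beta+1}^{-\beta}=1/\mathbb E\chi_1^\beta$. ∎

We can now match Theorem 2.4.

**Theorem 3.5.** *Assume (1.3), fix $0<\varepsilon<1$, and let $m\ge t+(1+\varepsilon)r_*$. With probability tending to one, every $T$ with $|T|=t$ is contained in a set $T'$ that is exact for $T$.*

*Proof.* Take $r=\lceil(1+\varepsilon)r_*\rceil$. We use constants chosen in this order: a large integer $M$, a small $a$, and a small $\gamma$. Put
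$$J=\Big\lfloor\frac r{Ms}\Big\rfloor,\quad u=Js,\quad d=\lceil\gamma J\rceil,\quad\log\frac1\eta=\frac{C_0M^2}\gamma,\quad L=\lceil100\,a^{-4}\eta^{-4}s\rceil,$$
where $C_0$ is a large absolute constant. By (1.3), $J\to\infty$, $L=o(u)$ and $L\log(en/L)=o(r)$.

Suppose that Algorithm 1 makes $(M-40)J$ steps from some $T$. Group them into stages $e=0,\dots,M-41$ of $J$ steps each. Let $T_e$ be the set at the start of stage $e$, and let $U_e$ be the $u$ indices added during it. Put
$$\rho_e=r-eu,\qquad G_e=Q_{T_e}A_{U_e}\in\mathbb R^{\rho_e\times u}.$$
Note that $\rho_e\ge41u$ and $\rho_e\ge r/M$. The number of possible sequences $(T,U_0,\dots,U_{M-41})$ is at most
$$\binom nt\binom nu^M=e^{H+o(H)}.\tag{3.6}$$

We claim that, outside an event of probability $o(1)$, every stage of every such run satisfies
$$\pi_d(G_e)\le\Big(\frac{20}a\sqrt{r\,(1+2\log(1/\eta))}\Big)^de^{-J\phi(a)}.\tag{3.7}$$

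Assume the claim. For a fixed sequence, the $G_e$ are independent standard Gaussian matrices. By Lemma 3.4 and Markov's inequality, (3.7) holds for all $e$ with probability at most
$$\exp\Big(-\Big[J\phi(a)-d\log\frac{C\sqrt{M(1+2\log(1/\eta))}}a\Big]\sum_e(\rho_e-u)\Big).$$
For fixed $M$ and $a$, the term containing $d$ is an arbitrarily small multiple of $J$ when $\gamma$ is small. Also $\phi(a)\to\log2$ as $a\to0$, and
$$J\sum_e(\rho_e-u)\ge\big(1-C/M-o(1)\big)\frac{r^2}{2s}.$$
Since $r^2\log2/(2s)\ge(1+\varepsilon)^2H$, the constants can be chosen so that this probability is at most $e^{-(1+\varepsilon)H}$. By (3.6), with probability tending to one the algorithm stops from every $T$. This proves the theorem.

It remains to prove (3.7). Fix $e$ and a possible pair $(T_e,U_e)$. There are at most $e^{2t\ell}$ such choices in all. Write $B=Q_{T_e}A_{T_e^c}$, $U=U_e$ and $\rho=\rho_e$.

**Step 1: the exceptional subspace.** We have $d\rho\ge c\gamma t\ell/M^2$, so $\eta^{d\rho/4}\le e^{-3t\ell}$ for large $C_0$. Apply Lemma 3.1 with the constant assignment $V(W)=U$. With probability $1-o(1)$, for every pair $(T_e,U_e)$ there is $W\in\mathcal W$ satisfying (3.2).

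**Step 2: removing large singular values.** For a fixed $W\in\mathcal W$, let $\mathcal K$ be the set of matrices whose norm on $W+\mathbb R^{U\cup I}$ is at most $4\sqrt r$ for every $L$-set $I$. These subspaces have dimension at most $r$, and there are at most $e^r$ of them. Hence $\mathcal K$ has Gaussian measure at least $1/2$.

By Gaussian concentration [8], the Frobenius distance from $B$ to $\mathcal K$ exceeds $\sqrt{2dr\log(1/\eta)}$ with probability at most $\eta^{dr}$. The union bound over all pairs and all $W\in\mathcal W$ is at most $e^{2t\ell}\eta^{-d\rho/8}\eta^{dr}=o(1)$. We may therefore write
$$B=B_1+B_2,\qquad B_1\in\mathcal K,\qquad\|B_2\|_F^2\le2dr\log(1/\eta).$$
Set $D=(I+B_2B_2^\top/r)^{-1/2}$ and $\Phi=DB/(5\sqrt r)$. Then $\Phi$ has the same kernel as $B$, is almost surely injective on $W$, and has norm at most $1$ on every $W+\mathbb R^{U\cup I}$.

By the arithmetic-geometric mean inequality, the $d$ largest singular values of $D^{-1}$ have product at most $(1+2\log(1/\eta))^{d/2}$. Consequently
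$$\pi_d(G_e)\le\big(5\sqrt{r\,(1+2\log(1/\eta))}\big)^d\,\pi_d(\Phi_U).\tag{3.8}$$

**Step 3: applying Lemma 3.3.** Let $h$ be the null vector used in step $i$ of the stage, restricted to $T_e^c$, and let $S_i$ be the indices added in that step. The current set has at most $m$ elements, so $h_{S_i}\ne0$. Normalize $\|h_{S_i}\|_1=\sqrt s$. The rule of the algorithm then gives the three conditions on $h$ in Lemma 3.3, and also $\|h_{U^c}\|_1\le2\sqrt s$.

Let $v=h^{U,L}$, and let $f$ be the orthogonal projection of $v$ onto $W$. Since $\Phi h=0$, (3.1) bounds both $\|h-v\|_2$ and $\|\Phi v\|_2$ by $2\sqrt{s/L}$. Moreover, (3.2) gives
$$\|\Phi(v-f)\|_2\le\|v-f\|_2\le8\eta^{-2}\sqrt{s/L}.$$
Thus $\|f-h\|_2$ and $\|\Phi f\|_2$ are at most $10\eta^{-2}\sqrt{s/L}\le a^2$. Lemma 3.3 and (3.8) now give (3.7). ∎

## 4. Discussions

For Gaussian matrices under (1.3), uniform tail-minimization can reach $m=(1+o(1))t$ once the support estimate is suitably enlarged. Its excess over $t$ cannot be made asymptotically smaller than $\sqrt{2s\log_2\binom nt}$. The constant has a simple origin. A null vector defeats every tail set if its entries halve every $s$ indices. For a given $T$, such a vector on $r+1$ prescribed coordinates appears with probability roughly $2^{-r^2/(2s)}$, and there are $\binom nt$ sets $T$.

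Several questions remain open. First, the lower bounds concern Gaussian matrices, and a designed matrix may do better. Second, they do not cover rules that choose the tail set from $y$, such as the adaptive strategy of [4, Remark 2.8]. Third, Algorithm 1 searches for violations of the null space property, and we do not know whether its threshold can be reached in polynomial time. Finally, the leading constant for arbitrary weights and the effect of noise are not determined here.
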